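# Random Cells: A Simpler Proof of the Generalization Bound for GEQ and OptEqs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Lin state a margin bound for Gaussian kernel inspired equilibrium models (GEQ) and for optimization-induced equilibrium models (OptEqs). Their argument combines a PAC-Bayesian margin lemma, an imported perturbation lemma, and an unproved assumption that the Gaussian factor barely changes when the weights are perturbed. We give a proof that uses none of these. For fixed weights, the bound follows from Hoeffding's inequality in two lines. For all weights simultaneously, which covers trained models, we apply Hoeffding's inequality to a randomly placed cell of nearly identical models and finish with Markov's inequality. The only other tool is a classical estimate for the norm of a Gaussian matrix. The result implies the stated bounds with their exact constants, and it replaces the factor $16\ln(24h)$ by the smaller constant $61.5$.

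## 1 Introduction

An equilibrium model computes its features by solving a fixed-point equation. Given an input $x$, put $u=Ux+b$ and let $\sigma$ be the ReLU. OptEqs [2], in the form used in [1], and GEQ [1] are defined by

$$z=\sigma(W^\top Wz+u)\qquad\text{(OptEq)},\tag{1}$$

$$z=\sigma\big(e^{-\gamma|u-Wz|^2}\,W^\top(u-Wz)\big)\qquad\text{(GEQ)},\tag{2}$$

where $\gamma>0$ is a fixed hyperparameter. Both predict with $f(x)=W_cz+b_c$.

We take the main theorem of [1] to be its Proposition 2, which bounds the test error of both models by their empirical margin loss plus a norm-based term. To our knowledge, the argument in its Appendix A.4 is the only one available. It adds Gaussian noise to the weights, estimates the output of the noisy network, and inserts a KL divergence into a lemma derived from the PAC-Bayesian theorem.

That route has three difficulties. The noisy network must remain contractive. The Gaussian factor in Eqn (2) depends on the weights, and its change is assumed to be negligible. Finally, the estimates obtained there contain $2(B+1)$ where the statement has the input radius $B$.

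We use the noise only to select a set of admissible models, and never evaluate a noisy network. Our contributions are the following:

- We show that the bound for weights fixed before sampling is an immediate consequence of Hoeffding's inequality.
- We prove the bound uniformly over the weights, with one short lemma in place of the PAC-Bayesian theorem, its margin version and the KL computation.
- We need no assumption on the change of the Gaussian factor, keep the stated dependence on $B$, and remove the logarithm of the width.

## 2 Related Works

### 2.1 Generalization of Implicit Models

The closest work to [1] is that of Pabbaraju, Winston and Kolter [3], who adapt the PAC-Bayesian method of Neyshabur, Bhojanapalli and Srebro [4] to monotone equilibrium networks [5]. We borrow the use of monotonicity to compare equilibria from [3, 5]. Gaussian noise measured in spectral norm and a grid over scales come from [4]. Fung and Berkels [6] treat general contractive models through covering numbers and Dudley's inequality. Their bound grows with the number of parameters, so it does not give the bound studied here.

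### 2.2 Margin Bounds and Gaussian Measure

Charging a set of hypotheses by its prior mass, through Fubini's theorem and Markov's inequality, goes back to McAllester [7]. Our Lemma 1 is a margin version of that elementary idea. Its Gaussian shift inequality is the one used in Talagrand's proof of the dual Sudakov inequality [8, Section 3.3]. Biggs and Guedj [9] discuss how PAC-Bayesian margin bounds relate to covering. The isometry that we use for GEQ comes from Halmos's dilation of a contraction [10].

## 3 Generalization Bounds for Equilibrium Models

### 3.1 Formulation of the Bound

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The sample consists of $M$ independent draws from a distribution with at least two classes, whose inputs have support $\mathcal X\subseteq\{|x|\le B\}$. The number $h\ge2$ bounds both dimensions of every weight matrix. It is not defined explicitly in [1], but the proof there uses it in this sense.

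The margin of $f$ at $(x,y)$ is $f(x)_y-\max_{j\ne y}f(x)_j$. It is $\sqrt2$-Lipschitz in $f(x)$. Let $\mathcal L_\eta(f)$ be the probability that the margin is at most $\eta$, let $\hat{\mathcal L}_\eta(f)$ be its empirical version, and put

$$\operatorname{gap}(f)=\mathcal L_0(f)-\hat{\mathcal L}_\eta(f).$$

We identify a model with its weights, write $S=W^\top W$, and define

$$\mu=\max\{\|U\|,\|W\|,\|W_c\|,|b|\},\qquad m=\|S\|\le\mu^2,\qquad \beta_{\max}=\max_{x\in\mathcal X}e^{-\gamma|u-Wz|^2},$$

$$\mathcal B_W=\|S\|_F^2+\|U\|_F^2+|b|^2+\|W_c\|_F^2+|b_c|^2 .$$

A model is *admissible* if $\mu<1$. Both fixed-point maps are then $m$-contractions (for GEQ, see the proof of Lemma 4), so $z$ exists and is unique. According to the type of the model, let $K$ denote

$$K_{opteq}=1+\frac{\mu B}{1-m}+\frac{\mu^3B}{(1-m)^2}\quad\text{or}\quad K_{geq}=1+\frac{(2\mu\beta_{\max}+1)\mu B}{1-\beta_{\max}m}+\frac{\beta_{\max}\mu^4B}{(1-\beta_{\max}m)^2}.$$

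In this notation, the two inequalities of [1, Proposition 2] say that, for $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\operatorname{gap}(f)\le\sqrt{\frac{16h\ln(24h)\,K^2\mathcal B_W}{\eta^2M}+\frac{\ln(M\sqrt M/\delta)}{M}}.\tag{3}$$

We cite two classical results.

**(H)** Hoeffding's inequality [11]. The average of $n$ independent $[0,1]$-valued variables exceeds its mean by more than $s>0$ with probability at most $e^{-2ns^2}$. The same holds for the lower tail.

**(G)** An $n_1\times n_2$ matrix $G$ with independent standard Gaussian entries satisfies $\mathbb P[\|G\|\le\sqrt{n_1}+\sqrt{n_2}]\ge\frac12$. Indeed, $\mathbb E\|G\|\le\sqrt{n_1}+\sqrt{n_2}$ [12, Theorem II.13], and the median of a convex function of a Gaussian vector is at most its mean [13].

### 3.2 Fixed weights need only Hoeffding's inequality

The statement in [1] does not explicitly quantify over the weights inside the probability. If they are fixed in advance, the complexity term is unnecessary.

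**Proposition 1.** *For each fixed admissible model and each $M\ge1$, Eqn (3) holds with probability at least $1-\delta$.*

*Proof.* Since $\hat{\mathcal L}_0\le\hat{\mathcal L}_\eta$, (H) gives $\operatorname{gap}(f)\le\sqrt{\ln(1/\delta)/(2M)}$ with probability at least $1-\delta$. This is at most the right side of Eqn (3). □

### 3.3 The bound holds for all weights at once

Trained weights depend on the sample, so the intended reading of Eqn (3) is the uniform one. We prove it in a stronger form.

**Proposition 2.** *Let $M\ge2$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every admissible GEQ and every admissible OptEq satisfies*

$$\operatorname{gap}(f)\le\sqrt{\frac{61.5\,h\,K^2\mathcal B_W}{\eta^2M}+\frac{\ln(M\sqrt M/\delta)}{M}},\tag{4}$$

*where $\mu,m,\beta_{\max}$ and $\mathcal B_W$ are computed from the weights of $f$. Since $16\ln(24h)\ge16\ln48>61.5$, Eqn (3) follows.*

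The proof is in the Appendix, and its idea is short. Place a small cell at random in parameter space, so that its members have margins within $\eta$ of one another. A single $0$–$1$ loss then lies between the classification loss and the margin loss of every member. By (H), a typical sample misestimates this loss for very few cells. A model with a large gap would make it misestimate the loss of every cell containing that model, and there are too many such cells.

**Remark 1.** The condition $M\ge2$ is implicit in [1], whose Lemma 2 divides by $M-1$. It is also necessary for uniformity. Take $M=1$, $B=0$, $h=2$ and two equally likely labels. Consider OptEqs with one hidden unit, $U=0$, $b=\frac12$, $b_c=0$, $m=0.999$ and $W_c=\pm(\frac12,-\frac12)^\top$. One sign fits the sample with margin $500$. For $\eta=100$ and $\delta=0.9$, its gap is $\frac12$, while the right side of Eqn (3) is below $0.4$.

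## 4 Conclusions

The generalization bound for GEQ and OptEqs follows from Hoeffding's inequality, the norm of a Gaussian matrix, and a direct comparison of two admissible models. The argument is uniform over the weights, accounts for the change of the Gaussian factor, and gives a bound at least as strong as the stated one for every width.

## A Appendix

### A.1 Two probabilistic lemmas

**Lemma 1 (random cells).** *Let $N$ be a norm on a Euclidean space $E$ such that $\mathbb P[N(G)\le2\sqrt h]\ge\frac18$ for a standard Gaussian $G\in E$. Let $|\cdot|_*$ be a norm on $\mathbb R^d$, and let $L>0$. Suppose each model $f$ in a fixed family $\mathcal F$ is assigned $A_f\in E$ and $v_f\in\mathbb R^d$, with $|A_f|\le R$, $|v_f|_*\le\rho$ and*

$$|f(x)-f'(x)|\le L\,N(A_f-A_{f'})+|v_f-v_{f'}|_*\qquad(f,f'\in\mathcal F,\ x\in\mathcal X).$$

*Then, for $s>0$,*

$$\mathbb P[\exists f\in\mathcal F:\operatorname{gap}(f)>s]\le8e^{H-2Ms^2},\qquad H=\frac{17hL^2R^2}{\eta^2}+d\ln\Big(1+\frac{100\rho}{\eta}\Big).$$

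*Proof.* Put $\tau=\eta/(L\sqrt{34h})$. Let $V$ be uniform in the $|\cdot|_*$-ball of radius $\rho+\eta/100$ about $0$, with $G$, $V$ and the sample independent. Define the cell

$$\mathcal C=\{f\in\mathcal F:\ N(A_f-\tau G)\le2\tau\sqrt h,\ \ |v_f-V|_*\le\eta/100\}.$$

For a symmetric set $Q$, shifting the Gaussian density gives

$$\mathbb P[\tau G\in A+Q]=e^{-|A|^2/(2\tau^2)}\,\mathbb E\big[\mathbf 1_Q(\tau G)\cosh(\langle A,G\rangle/\tau)\big]\ge e^{-|A|^2/(2\tau^2)}\,\mathbb P[\tau G\in Q].$$

By comparing volumes, the condition on $V$ has probability $(1+100\rho/\eta)^{-d}$. Hence each $f\in\mathcal F$ lies in $\mathcal C$ with probability at least $e^{-H}/8$.

The outputs of two members of $\mathcal C$ differ by at most $(4/\sqrt{34}+1/50)\eta<\eta/\sqrt2$, so their margins differ by at most $\eta$. Let $\ell(x,y)$ indicate that some member of $\mathcal C$ has margin at most $0$ at $(x,y)$. Every $f\in\mathcal C$ then satisfies $\mathcal L_0(f)\le\mathbb E\ell$ and $\hat{\mathbb E}\ell\le\hat{\mathcal L}_\eta(f)$, where $\mathbb E\ell$ and $\hat{\mathbb E}\ell$ are the population and sample averages.

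Let $\pi=\mathbb P_{G,V}[\mathbb E\ell-\hat{\mathbb E}\ell>s]$, a function of the sample. By (H) and Fubini's theorem, its mean is at most $e^{-2Ms^2}$. If some $f$ has $\operatorname{gap}(f)>s$, then $\pi\ge\mathbb P[f\in\mathcal C]\ge e^{-H}/8$. Markov's inequality finishes the proof. □

In our applications, $\mathcal F$ is $\sigma$-compact and all quantities are continuous in the weights. Thus $\ell$, as a function of $(G,V,x,y)$, indicates a $\sigma$-compact set, and Fubini's theorem applies.

Call a model *flat* if $|f(x)-f(\tilde x)|\le\eta/\sqrt2$ for all $x,\tilde x\in\mathcal X$. Such models need no complexity term.

**Lemma 2.** *Let $M\ge2$ and $s=\sqrt{\ln(M\sqrt M/\delta)/M}$. With probability at least $1-2\delta/M$, all flat models have gap at most $s$.*

*Proof.* A flat model with positive gap has margin above $\eta$ at some sample point, with label $y$ say. It therefore predicts $y$ everywhere. Its gap is at most $\hat p_y-p_y$, where $\hat p_y$ and $p_y$ are the empirical and true frequencies of $y$.

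Call $y$ *heavy* if $\hat p_y-p_y>s$, and note that $s>M^{-1/2}$. Conditionally on the $i$-th label, (H) applied to the other labels shows that it is heavy with probability at most

$$e^{-2(Ms-1)^2/(M-1)}\le e^{2/(M+1)-Ms^2}\le2e^{-Ms^2}.$$

Here we used the Cauchy–Schwarz inequality $\frac{2(Ms-1)^2}{M-1}+\frac2{M+1}\ge Ms^2$. If a heavy label exists, more than $Ms$ sample points carry a heavy label. By Markov's inequality, this has probability at most $2e^{-Ms^2}/s\le2\delta/M$. □

### A.2 Comparison of two admissible models

Primes refer to a second admissible model of the same type, and $x\in\mathcal X$. Triples of matrices carry the Euclidean (Frobenius) norm. Both norms $N$ below meet the hypothesis of Lemma 1, by (G) applied to three independent blocks.

**Lemma 3 (OptEqs).** *Put $q=1-m$, $\lambda=\mu/q$ and $a=Sz(0)+b$. Let $A=(U,S,W_c)$, and let $N$ be the largest spectral norm of the three blocks. Then $|a|\le|b|/q$, $|z(x)-z(0)|\le\|U\|B/q$, and*

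$$|f(x)-f'(x)|\le\tfrac{17}8\max(K,K')\,N(A-A')+\max(\lambda,\lambda')\,|a-a'|+|f(0)-f'(0)|.$$

*Proof.* We have $z(0)=\sigma(a)$, and $w=z(x)-z(0)$ solves

$$w=\sigma(a+Sw+Ux)-\sigma(a).$$

Thus $|a|\le m|a|+|b|$ and $|w|\le m|w|+\|U\|B$, which gives the first two claims.

Assume $\lambda'\le\lambda$ and put $\Delta=N(A-A')$. The map $(a,p)\mapsto\sigma(a+p)-\sigma(a)$ is $1$-Lipschitz in each argument, because the slopes of $\sigma$ lie in $[0,1]$. Since $|w'|\le\lambda B$, subtracting the two equations gives

$$q|w-w'|\le|a-a'|+(\lambda+1)B\Delta .$$

As $f(x)=f(0)+W_cw$, it follows that

$$|f(x)-f'(x)|\le(\lambda^2+2\lambda)B\Delta+\lambda|a-a'|+|f(0)-f'(0)|.$$

Finally, $\mu\le2\mu^2+\frac18$ and $q+\mu^2\ge1$ give

$$(\lambda^2+2\lambda)B=\frac{\mu B(\mu+2q)}{q^2}\le\frac{17}8\cdot\frac{\mu B(q+\mu^2)}{q^2}=\frac{17}8(K-1).\qquad\square$$

For GEQ, the weight $W$ does not enter only through $S$, although $\mathcal B_W$ contains only $\|S\|_F$. We absorb the remaining dependence into the isometry

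$$J=\begin{pmatrix}W^\top\\(I-WW^\top)^{1/2}\end{pmatrix},\qquad J^\top J=I .$$

The matrix $JU$ has at most $2h$ rows, and $(1+\sqrt2)/2<1.21$.

**Lemma 4 (GEQ).** *Let $A=(JU,S,W_c)$ and $N(A_1,A_2,A_3)=\max\{\|A_1\|/1.21,\|A_2\|,\|A_3\|\}$. Then $|z|\le|u|/2$, and*

$$|f(x)-f'(x)|\le2.4\max(K,K')\,N(A-A')+6|Jb-J'b'|+|b_c-b_c'|.$$

*Proof.* Assume $\mu'\le\mu$. Write Eqn (2) as $z=\sigma(g(z))$, where $g(\zeta)=W^\top\varphi(u-W\zeta)$ and $\varphi(p)=e^{-\gamma|p|^2}p$. Evaluate both residuals at the first equilibrium:

$$r=|u-Wz|,\qquad r'=|u'-W'z|,\qquad\beta=e^{-\gamma r^2}\le\beta_{\max}.$$

Then $|z|\le|g(z)|\le\mu\beta r$, and $|z|^2=\langle z,g(z)\rangle=\beta\langle Wz,u-Wz\rangle\le|u|^2/4$.

*Monotonicity.* The Jacobian of $\varphi$ is symmetric, with eigenvalues $e^{-l}$ and $(1-2l)e^{-l}$, where $l=\gamma|p|^2$. These lie in $[-\kappa,1]$ for $\kappa=2e^{-3/2}<\frac12$. In particular, $g$ is $m$-Lipschitz. Since $|\sigma(p)-\sigma(p')|^2\le\langle\sigma(p)-\sigma(p'),p-p'\rangle$, we get

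$$|z-z'|^2\le\langle z-z',g(z)-g'(z)\rangle+\kappa\mu^2|z-z'|^2.$$

Hence

$$|z-z'|\le P\,|g(z)-g'(z)|,\qquad P=\frac1{1-\kappa\mu^2},\tag{5}$$

where $P\le1+\mu^2$ and $2P/e\le\frac43$.

*The residuals.* Put $\xi=Ju=(\xi_1,\xi_2)$. Expanding gives

$$W^\top(u-Wz)=\xi_1-Sz,\qquad r^2=|\xi-(z,0)|^2-\langle z,(I-S)z\rangle.\tag{6}$$

In particular, $|\xi-(z,0)|\le r+|z|$. The same relations hold for the primed weights at the same $z$. With $\varepsilon=|\xi-\xi'|$ and $\varepsilon_S=|(S-S')z|$, we obtain $|r^2-r'^2|\le(r+r'+2|z|)\varepsilon+|z|\varepsilon_S$. Since $|z|\le\mu\beta r$,

$$|r-r'|\le\varepsilon+\mu\beta(2\varepsilon+\varepsilon_S).\tag{7}$$

*The Gaussian factor.* Order $r,r'$ as $r_1\le r_2$, and write $g(z),g'(z)$ correspondingly as $e^{-\gamma r_i^2}p_i$. Then $|p_1|\le\mu r_1$, and Eqn (6) gives $|p_1-p_2|\le\varepsilon+\varepsilon_S$. Moreover,

$$r_1\big(e^{-\gamma r_1^2}-e^{-\gamma r_2^2}\big)\le\int_{r_1}^{r_2}2\gamma\theta^2e^{-\gamma\theta^2}\,d\theta\le\frac2e(r_2-r_1).$$

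Therefore

$$|g(z)-g'(z)|\le e^{-\gamma r_2^2}|p_1-p_2|+\big(e^{-\gamma r_1^2}-e^{-\gamma r_2^2}\big)|p_1|\le\beta(\varepsilon+\varepsilon_S)+\frac{2\mu}e|r-r'|.$$

Together with Eqns (5) and (7), this yields

$$|z-z'|\le k\varepsilon+\tfrac{10}3\beta\varepsilon_S,\qquad k=\beta+\tfrac43\mu+\tfrac{11}3\mu^2\beta\le6 .$$

*The output.* Put $\Delta=N(A-A')$. We have $\varepsilon\le1.21B\Delta+|Jb-J'b'|$, $\varepsilon_S\le\Delta|z|$ and $|z|\le(1+\mu B)/2$. With $c=\frac12+\frac53\mu\beta\le2.4$, it follows that

$$\begin{aligned}|f(x)-f'(x)|&\le\Delta|z|+\mu|z-z'|+|b_c-b_c'|\\&\le\big[c+\mu B(c+1.21k)\big]\Delta+6|Jb-J'b'|+|b_c-b_c'|.\end{aligned}$$

Since $K\ge1+\mu B(1+2\mu\beta+\mu^3\beta)$, it remains to check that $c+1.21k\le2.4(1+2\mu\beta+\mu^3\beta)$. Both sides are affine in $\beta\in[0,1]$. At $\beta=0$, the left side is below $2.2$. At $\beta=1$, it is at most

$$1.71+3.3\mu+4.45\mu^2\le2.4(1+\mu+2\mu^2)\le2.4(1+2\mu+\mu^3).$$

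The first inequality holds because $0.69-0.9\mu+0.35\mu^2$ has no real root. □

### A.3 Proofs for proposition 2

Put $t=K\sqrt{\mathcal B_W}/\eta$ and $n=M/30$. In this notation, the claim is as follows.

**Proposition 2.** *For $M\ge2$, with probability at least $1-\delta$, all admissible models satisfy $\operatorname{gap}(f)\le\sqrt{\big(61.5\,ht^2+\ln(M\sqrt M/\delta)\big)/M}$.*

*Proof.* Lemma 2 handles flat models. If $4t^2\ge n$, the right side exceeds $1$. So we consider non-flat models with $4t^2<n$. These exist only if $B>0$.

**Step 1: the range of $K$.** For each type of model, we find $K_*$ depending only on $\eta$ and $B$ such that every non-flat model satisfies

$$1<K/K_*<4t^2.\tag{8}$$

For OptEqs, put $\nu^2=\eta/(2\sqrt2B)$ and $K_*=\nu B$. By Lemma 3, non-flatness forces $\|W_c\|\|U\|>q\nu^2$. Thus $\mu>\nu\sqrt q$ and $\mathcal B_W>2q\nu^2$. Since $K\ge\mu B/q^2$,

$$K/K_*>q^{-3/2},\qquad 2t>\sqrt q\,K/K_*>1/q .$$

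Hence $K/K_*<(2t)^{3/2}<4t^2$.

For GEQ, put $\nu^2=\eta/(\sqrt2(B+1))$ and $K_*=\nu(B+1)$. Since $|z|\le|u|/2$, non-flatness forces $\|W_c\|\max(\|U\|,|b|)>\nu^2$. Thus $\mu>\nu$ and $\mathcal B_W>2\nu^2$. Since $K\ge\mu(B+1)$, we get $1<K/K_*<t$.

In particular, Eqn (8) shows that no models remain unless $M>30$.

**Step 2: one scale.** Given $\Lambda,T>0$, put $R=T\eta/\Lambda$. Let $\mathcal F(\Lambda,T)$ consist of the admissible non-flat models of one type with $K\le\Lambda$ and $\mathcal B_W\le R^2$, and assume it is nonempty. Its members have $|A|\le R$ and $t\le T$. Also $R\le T\eta$, because $K\ge1$. We claim that Lemma 1 applies with $H\le118hT^2$.

For OptEqs, Step 1 gives $1\le1/q<2T$, so $\lambda<2T$. By Lemma 3, we may take $L=\frac{17}8\Lambda$, $v=(a,f(0))$, $|v|_*=2T|a|+|f(0)|$ and $d\le2h$. Since $|f(0)|\le|a|+|b_c|$,

$$|v|_*\le4T^2(2|b|+|b_c|)\le4\sqrt5\,T^2R\le9T^3\eta .$$

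As $2T\ge1$, we have $\ln(1+900T^3)\le\ln114+3\ln(2T)\le19T^2$. Hence $H\le(77+38)hT^2$.

For GEQ, Step 1 gives $T>1$. By Lemma 4, we may take $L=2.4\Lambda$, $v=(Jb,b_c)$, $|v|_*=6|Jb|+|b_c|$ and $d\le3h$. Then $|v|_*\le\sqrt{37}R\le6.1T\eta$, and $\ln(1+610T)\le6.5T^2$. Hence $H\le(98+19.5)hT^2$.

Apply Lemma 1 with $2Ms^2=118hT^2+\ln(M^3/\delta^2)$. Except with probability $8\delta^2/M^3$, all $f\in\mathcal F(\Lambda,T)$ satisfy

$$\operatorname{gap}(f)\le\sqrt{\frac{59hT^2+\ln(M\sqrt M/\delta)}M}.\tag{9}$$

**Step 3: all scales.** For a remaining model, round $K$ up to the nearest $\Lambda=1.01^iK_*$. Then round $\Lambda\sqrt{\mathcal B_W}/\eta$ up to the nearest $T=1.01^j/2$, with $i,j$ integers. The model lies in $\mathcal F(\Lambda,T)$, and $T\le1.01^2t$. Since $59\cdot1.01^4<61.5$, Eqn (9) implies the claimed bound for it.

Eqn (8), together with $4t^2<n$ and $\ln n\le n/e$, gives

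$$1\le i\le1+101\ln n\le39n,\qquad1\le j\le2+51\ln n\le21n .$$

So at most $819n^2\le M^2$ pairs $(i,j)$ are needed for each type of model. By a union bound, the total failure probability is at most $2\delta/M$ when $2\le M\le30$, and at most $2\delta/M+16\delta^2/M$ when $M>30$. In both cases it is at most $\delta$. □
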